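# Optimal failure probability of active learning for distributionally robust level-set estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x,w)$ be a Gaussian process sample path with a design variable $x\in[0,1]^m$ and an environmental variable $w\in[0,1]^d$. Distributionally robust level-set estimation asks for the designs at which the worst-case probability of $f(x,w)>h$ exceeds a given level, up to a fixed tolerance. Its known Bayesian guarantees require at least of order $\delta^{-2}$ noisy evaluations to fail with probability at most $\delta$. We determine the order of the exponent in the smallest failure probability $e^{-E_T}$ achievable with $T$ evaluations. For the Gaussian kernel, $E_T$ is asymptotically equal to the maximum information gain of the environmental space. For the Matérn kernel with smoothness $\nu$, and with $D=m+d$, we prove
$$E_T\asymp T^{\rho},\qquad \rho=\min\left\{\frac{d}{2\nu+d},\ \frac{D(2\nu+d)}{(2\nu+D)^2}\right\}.$$
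Thus there is a phase transition at $2\nu=\sqrt{dD}$. Above it, the design dimension does not affect the rate, and smoother priors make the problem harder. For every Matérn kernel, non-adaptive designs have a strictly smaller exponent. We propose an elimination method that is optimal, without logarithmic loss, in both the maximum and the expected number of evaluations.

## 1. Introduction

A manufacturer who certifies a range of designs faces two kinds of risk. A certified product may meet an unfavorable environment during use. The certificate itself may also be wrong, because it rests on finitely many noisy experiments. This study concerns how fast the second risk can be reduced.

Let $f(x,w)$ be the performance of design $x$ in environment $w$, let $h$ be the required performance, and let $\mathcal A$ be a family of candidate distributions of $w$. Inatsu, Iwazaki and Takeuchi [10] introduced the distributionally robust probability threshold robustness (DRPTR) measure
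$$F(x)=\inf_{p\in\mathcal A}\int_\Omega \mathbb 1[f(x,w)>h]\,p(w)\,dw .$$
They studied level-set estimation (LSE) of $\{x: F(x)>\alpha\}$ under a Gaussian process (GP) prior. With probability $1-\delta$, their method misclassifies only designs with $|F(x)-\alpha|\le\xi$.

Their guarantee has an unusual feature. Bounds for ordinary LSE involve $\delta$ only through $\log(1/\delta)$ [8]. In contrast, the analysis in [10] resolves $f$ to a precision proportional to $\delta$, so its budget is at least of order $\delta^{-2}$. The difficulty is that $\xi$ is a tolerance on a probability. If $f(x,\cdot)$ is nearly equal to $h$ on much of $\Omega$, a tiny change in $f$ changes $F(x)$ substantially.

We ask: **what does high confidence really cost in this problem?** Our answer has three ingredients. First, we compute how unlikely such flat slices are under the prior. Next, we show that a failure is unavoidable on a flat slice, or on a thin perturbation hidden in a flat region. Finally, we construct a method for which these are the only obstacles.

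### 1.1. Related work

The guarantee in [10] is stated for finite input sets. Iwazaki et al. [12] treat a known distribution on a compact $\Omega$, and Inatsu et al. [11] treat distributionally robust chance constraints. Both also take the precision proportional to $\delta$. Hence none of these results certifies a failure probability of smaller order than $T^{-1/2}$. Later work gives regret bounds for general robustness measures [9] and sampling criteria for quantile sets [1]. We know of no earlier lower bound on the failure probability for this problem.

In Bayesian best-arm identification, prior mass near ties is known to force polynomial dependence on $1/\delta$ [2, 13, 23]. Our finite-set result is an instance of that mechanism. On continuous domains, a near-tie is an infinite-dimensional event with an unknown location, and the rates are of a different kind.

Several of our tools are established ones.

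- Balancing small-ball probabilities against Cameron–Martin norms is standard in posterior contraction theory [22].
- The order of small-ball probabilities for the Gaussian kernel is known [3, 15], as is the order of the information gain for both kernel families [14].
- Hiding a bump in a poorly sampled region is a standard lower-bound device [19].
- Conditional variances are used to control occupation measures and small balls in [17, 18].
- Our method builds on successive elimination [7] and multiscale LSE [20].

### 1.2. Contributions

- For the Gaussian kernel, we find the optimal error exponent together with its leading constant.
- For every Matérn kernel and all dimensions, we find the order of the adaptive and non-adaptive exponents. The main step is a tail bound that counts flat slices at all scales simultaneously.
- We give a method that is optimal for Matérn kernels in both the maximum and the expected number of evaluations.
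- We determine when an $L1$ ambiguity set makes the continuous problem unsolvable, and we find the optimal power of $1/\delta$ on finite sets.

## 2. Preliminary

Except in Theorem 4.5, let $\mathcal X=[0,1]^m$ and $\Omega=[0,1]^d$ with $m,d\ge1$. Write $D=m+d$ and $z=(x,w)$, and let $|S|$ denote Lebesgue measure. Fix $h\in\mathbb R$, $\alpha\in(0,1)$ and $0<\xi<\min\{\alpha,1-\alpha\}$. For a nonempty family $\mathcal A$ of probability densities on $\Omega$, define
$$\underline P(S)=\inf_{p\in\mathcal A}\int_Sp,\qquad S_g(x)=\{w:g(x,w)>h\},\qquad F_g(x)=\underline P(S_g(x)),$$
so that $F=F_f$.

An algorithm selects $z_t$ using past data and observes $y_t=f(z_t)+\varepsilon_t$, with independent $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. At an almost surely finite stopping time $\tau$, it returns a partition $(\hat H,\hat L)$ of $\mathcal X$. As in [10], the loss $e_\alpha(x)$ is $(\alpha-F(x))_+$ on $\hat H$ and $(F(x)-\alpha)_+$ on $\hat L$. The algorithm *fails* if $\sup_x e_\alpha(x)>\xi$. Define
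$$E_T=-\log\ \inf_{\text{algorithms with }\tau\le T}\ \mathbb P(\text{failure}),$$
where the probability includes the prior. Define $E_T^{\rm na}$ in the same way for algorithms whose evaluation points are fixed in advance.

The constants $c,C>0$, and those implicit in $\asymp$, may depend on all the fixed parameters, including $\xi$. We write $\sim$ when the ratio tends to one.

**Assumption 2.1.** There is $\zeta\in(0,1)$ such that $\underline P(S)>\alpha+\xi$ and $\underline P(S')<\alpha-\xi$ imply $|S\triangle S'|\ge2\zeta$.

Let $p^*$ be a bounded reference density. The assumption holds for $\mathcal A=\{p^*\}$ and for every $L2$ ball $\{p:\|p-p^*\|_2<\epsilon\}$, because
$$|\underline P(S)-\underline P(S')|\le(\|p^*\|_2+\epsilon)|S\triangle S'|^{1/2}.$$
Theorem 4.4 treats $L1$ balls, the other family used in [10].

**Gaussian process.** We assume $f\sim\mathcal{GP}(0,k)$, where $k$ is one of the following:

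- the Gaussian kernel $\exp(-\|z-z'\|^2/(2\ell^2))$;
- a unit-variance Matérn kernel with smoothness $\nu>0$ and any length scale.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) on $[0,1]^D$. In the Matérn case it is the Sobolev space $H^s$, $s=\nu+D/2$, with an equivalent norm. We write $\mu_t$ and $\sigma_t^2$ for the posterior mean and variance. The maximum information gain of a single slice is
$$\kappa_T^\Omega=\max_{w_1,\dots,w_T\in\Omega}\frac12\log\det\Big(\mathbf I+\sigma^{-2}\big[k((x,w_i),(x,w_j))\big]_{i,j}\Big).$$
It does not depend on $x$ or on $m$.

## 3. Proposed method

The classification rule below is used for both kernels. The sampling rule is for Matérn kernels.

### 3.1. Classification rule

Given an estimate $g$ of $f$, we put $x$ in $\hat H$ if some $S$ satisfies $|S\triangle S_g(x)|<\zeta$ and $\underline P(S)>\alpha+\xi$. Otherwise we put $x$ in $\hat L$. Assumption 2.1 and the triangle inequality give
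$$|S_g(x)\triangle S_f(x)|<\zeta\quad\Longrightarrow\quad e_\alpha(x)\le\xi. \tag{3.1}$$
Only (3.1) is used below. For $L2$ balls, the simpler rule $F_g(x)>\alpha$ also satisfies (3.1) after decreasing $\zeta$.

### 3.2. Sampling rule

For $b\in\{1,\frac12,\frac14,\dots\}$, a *$b$-cube* is a cell of the dyadic partition with side $b$. In each $b$-cube of $[0,1]^D$, place a scaled copy of a fixed interior tensor grid with $\lceil s\rceil+1$ nodes per axis. Evaluate each node $\lceil b^{-2\nu}\rceil$ times. Let $\hat f_b$ be the piecewise tensor-product polynomial that interpolates the sample means.

If $U\subset\mathcal X$ is a union of $b$-cubes, computing $\hat f_b$ on $U\times\Omega$ takes at most $C|U|b^{-(2\nu+D)}$ evaluations.

Given a confidence parameter $\lambda\ge1$, set $C_0=2+8\cdot3^m$ and
$$r_j=2^{-j},\qquad \eta_j=ar_j^\nu,\qquad J=\min\{j:2^{jd}>C_0\lambda\}.$$
Let $b_j$ be the largest power of two not exceeding $c_1(r_j^{2\nu}/\lambda)^{1/(2\nu+d)}$. The constants $a$ and $c_1$, and $C_1$ below, are fixed in Appendix A.3 and do not depend on $\lambda$.

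**Definition 3.1.** The ambiguity of an $r_j$-cube $I\subset\mathcal X$ is
$$v_j(I)=\sup_{x\in I}\big|\{w:|\hat f_{b_j}(x,w)-h|\le\eta_j\}\big|.$$

**Algorithm 1** (Elimination of non-flat slices). Start with $U_0=\mathcal X$. For $j=0,\dots,J$:

1. Stop if $U_j$ is empty, or if this round would bring the number of evaluations above $C_1\lambda^{1/\rho}$, where $\rho$ is given in Theorem 4.2.
2. Compute $\hat f_{b_j}$ on $U_j\times\Omega$ from fresh evaluations.
3. For each $r_j$-cube $I\subset U_j$ with $v_j(I)\le\zeta/2$, classify its points using $\hat f_{b_j}$.
4. Let $U_{j+1}$ be the union of the other $r_j$-cubes in $U_j$.

At the end, put all unclassified points in $\hat L$.

The method does not use pointwise credible intervals. It controls the $L^2$ error on each slice, which suffices for (3.1) and is cheaper at high confidence.

## 4. Theoretical analysis

Assumption 2.1 is in force in Theorems 4.1–4.3. All proofs are in the Appendix. We begin with the kernel used in the experiments of [10].

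**Theorem 4.1.** For the Gaussian kernel, as $T\to\infty$,
$$E_T\sim E_T^{\rm na}\sim\kappa_T^\Omega\sim\frac{(\log T)^{d+1}}{2\,(d+1)!\,(\log\log T)^d}.$$
The exponent is attained by uncertainty sampling, $z_t\in\arg\max_z\sigma_{t-1}(z)$, followed by classification using $\mu_T$.

Information gain enters the bounds of [10] as a cost, whereas here the information gain of a slice is the achievable log-confidence. For $d=1$ and any $m$, the smallest budget with failure probability at most $\delta$ is
$$\exp\Big((1+o(1))\sqrt{2\log(1/\delta)\log\log(1/\delta)}\Big).$$
This is smaller than every power of $1/\delta$ and larger than every power of $\log(1/\delta)$.

For Matérn kernels, adaptive sampling changes the rate.

**Theorem 4.2.** For the Matérn kernel with any $\nu>0$, as $T\to\infty$,
$$E_T\asymp T^\rho,\quad \rho=\min\left\{\frac d{2\nu+d},\frac{D(2\nu+d)}{(2\nu+D)^2}\right\},\qquad\text{and}\qquad E_T^{\rm na}\asymp T^{d/(2\nu+D)}.$$

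We always have $\rho>d/(2\nu+D)$. The first term attains the minimum exactly when $2\nu\ge\sqrt{dD}$. In that range $E_T\asymp\kappa_T^\Omega$, since $\kappa_T^\Omega\asymp T^{d/(2\nu+d)}$ [14], and the obstacle is a single flat slice. Below the threshold, the obstacle is a function that is moderately flat everywhere and contains a thin perturbation at an unknown design.

The next theorem also covers the expected number of evaluations.

**Theorem 4.3.** For the Matérn kernel and all sufficiently large $\lambda$, Algorithm 1 fails with probability at most $2e^{-\lambda}$ and satisfies
$$\tau\le C_1\lambda^{1/\rho},\qquad \mathbb E\tau\le C\lambda^{(2\nu+D)/(2\nu+d)}.$$
Every algorithm that fails with probability at most $2e^{-\lambda}$ has $\mathbb E\tau\ge c\lambda^{(2\nu+D)/(2\nu+d)}$.

Smoothness therefore always lowers the expected cost, but above the threshold it raises the budget that must be reserved. For $m=d=1$, the optimal powers of $\log(1/\delta)$ are as follows.

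| $\nu$ | Budget, adaptive | Budget, non-adaptive | Expected evaluations |
|---|---|---|---|
| $1/2$ | $9/4$ | $3$ | $3/2$ |
| $3/2$ | $4$ | $5$ | $5/4$ |
| $5/2$ | $6$ | $7$ | $7/6$ |

The family $\mathcal A$ does not affect these rates, but it can make the problem unsolvable.

**Theorem 4.4.** Let $\mathcal A=\{p:\|p-p^*\|_1<\epsilon\}$, where $p^*$ is bounded and positive. If $\epsilon<2(1-\alpha+\xi)$, then Assumption 2.1 holds. Otherwise $\sup_TE_T<\infty$ for both kernels.

Finally, we return to the finite setting of [10], with sums in place of integrals.

**Theorem 4.5.** Let $\mathcal X$ and $\Omega$ be finite, and let the prior be any centered Gaussian with nonsingular covariance. Define
$$\Delta=\min\{\#(S\setminus S'):\underline P(S)>\alpha+\xi,\ \underline P(S')<\alpha-\xi\}.$$
Then $E_T\sim E_T^{\rm na}\sim\frac\Delta2\log T$.

On a fixed finite set, the optimal budget is thus $\delta^{-2/\Delta+o(1)}$. The power $2$ in [10] is optimal exactly when $\Delta=1$. For an $L1$ ball around the uniform distribution with $\alpha+\xi\le1-\epsilon/2$, we have $\Delta>2\xi\,\#\Omega$.

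## 5. Conclusion

We determined the cost of high confidence in LSE of the DRPTR measure for Gaussian and Matérn priors. It is governed by the prior probability of flat slices and, for rough priors, by the difficulty of locating a thin perturbation.

The results are asymptotic at fixed $\xi$, and the convergence in Theorem 4.1 may be very slow. We have not determined the optimal dependence on $\xi$ or the leading constants for Matérn kernels, and we make no empirical claim about Algorithm 1.

# Appendix

## A. Proofs

### A.1. Common tools

We use three standard facts about a centered Gaussian process $G$ [4].

**(G1) Concentration.** Let $\|\cdot\|_\circ$ be an almost surely finite measurable seminorm that is at most $\varsigma$ on the unit ball of the RKHS of $G$. Then
$$\mathbb P\big(\|G\|_\circ>\mathbb E\|G\|_\circ+\varsigma\sqrt{2t}\big)\le e^{-t}.$$

**(G2) Dudley's bound.** Suppose that on the unit cube $\operatorname{sd}G(z)\le\varsigma\le A$ and $\operatorname{sd}(G(z)-G(z'))\le A\|z-z'\|_\infty^\gamma$. Then $\mathbb E\|G\|_\infty^2\le C\varsigma^2\log(eA/\varsigma)$.

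**(G3) Shifts.** For $g\in\mathcal H$, $\theta\in(0,1)$ and a measurable functional $\chi$ with values in $[0,1]$, the Cameron–Martin formula and Hölder's inequality give
$$\mathbb E\chi(f+g)\le(\mathbb E\chi(f))^{1-\theta}\exp\big(\|g\|_{\mathcal H}^2/(2\theta)\big).$$

Fix $\gamma=\frac12\min\{\nu,1\}$, with $\gamma=\frac12$ for the Gaussian kernel. The Hölder seminorm $[f]_\gamma$ with respect to $\|\cdot\|_\infty$ is almost surely finite. Hence (G1) gives, for large $t$,
$$\mathbb P([f]_\gamma>t)\le e^{-ct^2}. \tag{A.1}$$

We call $x$ *$\eta$-flat* if
$$V(x,\eta):=|\{w:|f(x,w)-h|\le\eta\}|\ge\zeta/4.$$
For $A\subset\mathcal X$, let $B_\eta(A)$ be the set of continuous functions $u$ with $|u|\le\eta$ on $A\times\Omega$. Write $\mathbb E_u$ for expectation when the algorithm is run on the function $u$.

**Lemma A.1.** Let $B$ be a Borel set of functions with positive prior probability, and let $g_0,\dots,g_N\in\mathcal H$ have squared norms at most $R$. Suppose that $x_1,\dots,x_N$ satisfy
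$$F_{u+g_0}(x_i)<\alpha-\xi,\qquad F_{u+g_i}(x_i)>\alpha+\xi\qquad(u\in B,\ 1\le i\le N).$$
For an algorithm with failure probability $\delta$, put
$$K_i(u)=\frac1{2\sigma^2}\mathbb E_{u+g_0}\sum_{t\le\tau}(g_i-g_0)^2(z_t),\qquad K=\frac1N\sum_{i=1}^N\mathbb E[K_i(f)\mid f\in B].$$
Then, for every $\theta\in(0,1)$,
$$(1-\theta)\log\frac1\delta\le\log\frac4{\mathbb P(f\in B)}+K+\frac R{2\theta}.$$

*Proof.* Let $\chi(u)$ be the failure probability on the function $u$. By the chain rule, $K_i(u)$ is the Kullback–Leibler divergence between the laws of the stopped experiment under $u+g_0$ and under $u+g_i$.

The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [16, Chapters 14–15]. Applying it to $A=\{x_i\in\hat H\}$ gives
$$\chi(u+g_0)+\chi(u+g_i)\ge\tfrac12e^{-K_i(u)}\qquad(u\in B).$$
Average over $i$ and integrate over $B$. Using (G3) on the left and Jensen's inequality on the right, we obtain
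$$2\delta^{1-\theta}e^{R/(2\theta)}\ge\tfrac12\mathbb P(f\in B)e^{-K}.\qquad\square$$

### A.2. Proof of Theorem 4.1

For multi-indices $\beta\in\mathbb N^d$, define
$$\phi_\beta(w)=e^{-\|w\|^2/(2\ell^2)}\frac{w^\beta}{\ell^{|\beta|}\sqrt{\beta!}}.$$
These form an orthonormal basis of the RKHS of a slice. For fixed $x$, we can therefore write $f(x,\cdot)=\sum_\beta Z_\beta\phi_\beta$ with independent standard normal $Z_\beta$.

Expanding $e^{\|w\|^2/(2\ell^2)}$ gives $1=\sum_\beta c_\beta\phi_\beta$. Here $c_\beta^2=\prod_i2^{-\beta_i}\binom{\beta_i}{\beta_i/2}\le1$ if all $\beta_i$ are even, and $c_\beta=0$ otherwise.

For small $\eta>0$, put
$$\Lambda=\log(1/\eta),\qquad n=\lceil8\Lambda/\log\Lambda\rceil,\qquad \Psi(\Lambda)=\sum_\beta\big(\Lambda-\tfrac12\log\beta!\big)_+ .$$
Since $\log\beta!=|\beta|\log|\beta|+O(|\beta|)$, only indices with $|\beta|\le n$ contribute to $\Psi$, and
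$$\sum_{|\beta|>n}\|\phi_\beta\|_\infty\le e^{-\frac12n\log n+O(n)}\le\eta^3. \tag{A.2}$$
With $n_*=2\Lambda/\log\Lambda$, we have $\frac12\log\beta!=(|\beta|/n_*+o(1))\Lambda$ uniformly for $|\beta|\le n$. A Riemann sum then gives
$$\Psi(\Lambda)\sim\Lambda n_*^d\int_{\mathbb R_+^d}(1-\|y\|_1)_+\,dy=\frac{\Lambda}{(d+1)!}\Big(\frac{2\Lambda}{\log\Lambda}\Big)^d. \tag{A.3}$$
In particular, $n^{d+1}+\Lambda=o(\Psi(\Lambda))$ and $\Psi((1+o(1))\Lambda)\sim\Psi(\Lambda)$.

We need two inequalities for a polynomial $\pi(w)=\sum_{|\beta|\le n}\pi_\beta w^\beta$. The multivariate Remez inequality [5] states that
$$\sup_\Omega|\pi|\le(4d/|S|)^n\sup_S|\pi|\qquad(S\subset\Omega,\ |S|>0). \tag{A.4}$$
Also, for the grid $\Gamma_n=\{0,1/n,\dots,1\}^d$,
$$\sum_\beta|\pi_\beta|\le(4e)^{nd}\max_{\Gamma_n}|\pi|. \tag{A.5}$$
Indeed, the absolute coefficients of the Lagrange polynomial $\prod_{l\ne i}(nw-l)/(i-l)$ sum to at most $(2n)^n/(i!(n-i)!)$. The sum over $i$ is $(4n)^n/n!\le(4e)^n$, and tensor products give (A.5).

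We first prove two lemmas.

**Lemma A.2.** As $\eta\to0$,
$$\mathbb P(f\in B_\eta(\{0\}))\ge e^{-(1+o(1))\Psi(\Lambda)},\qquad \mathbb P(\text{some }x\text{ is }\eta\text{-flat})\le e^{-(1-o(1))\Psi(\Lambda)}.$$

*Proof.* Fix $x$ and let $R_n=\sum_{|\beta|>n}|Z_\beta|\|\phi_\beta\|_\infty$. By (A.2) and (G1), $\mathbb P(R_n>\eta/2)\le e^{-1/\eta}$ for small $\eta$.

For the first claim, it suffices that $R_n\le\eta/2$ and
$$|Z_\beta|\le\frac{\eta\,\ell^{|\beta|}\sqrt{\beta!}}{2(n+1)^d}\qquad(|\beta|\le n).$$
These events are independent, and $\mathbb P(|Z_\beta|\le t)\ge\frac12\min\{t,1\}$. Their intersection has probability at least $\exp(-\Psi(\Lambda)-O(n^{d+1}))$.

For the second claim, suppose that the fixed $x$ is $\eta$-flat and $R_n\le\eta/2$. By (A.2), the polynomial
$$\sum_{|\beta|\le n}(Z_\beta-hc_\beta)\frac{w^\beta}{\ell^{|\beta|}\sqrt{\beta!}}$$
has absolute value at most $C\eta$ on a set of measure at least $\zeta/4$. By (A.4) and (A.5),
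$$|Z_\beta-hc_\beta|\le C^n\eta\sqrt{\beta!}\qquad(|\beta|\le n).$$
Since $\mathbb P(|Z_\beta-y|\le t)\le\min\{t,1\}$ for every $y$, this event has probability at most $\exp(-\Psi(\Lambda)+O(n^{d+1}))$.

Finally, suppose $[f]_{1/2}\le1/\eta$. Then any $\eta$-flat point yields a $2\eta$-flat point in a fixed grid of $\mathcal X$ with mesh at most $\eta^4$. The grid has $e^{O(\Lambda)}$ points, so a union bound and (A.1) finish the proof. $\square$

**Lemma A.3.** $\kappa_T^\Omega\sim\Psi(\frac12\log T)$.

*Proof.* Take $\eta=T^{-1/2}$ and $\phi=(\phi_\beta)_\beta$. The information gain of $w_1,\dots,w_T$ is $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf M)$, where $\mathbf M=\sum_t\phi(w_t)\phi(w_t)^\top$. By Hadamard's inequality and (A.2), it is at most
$$\tfrac12\sum_\beta\log(1+\sigma^{-2}T\|\phi_\beta\|_\infty^2)\le\Psi(\Lambda)+O(n^{d+1}).$$

Conversely, use each point of $\Gamma_n$ at least $\lfloor T/(n+1)^d\rfloor$ times. By (A.5), the block of $\mathbf M$ indexed by $|\beta|\le n$ dominates $TC^{-n}\operatorname{diag}(1/\beta!)$. The determinant of $\mathbf I+\sigma^{-2}\mathbf M$ is at least the corresponding principal minor. Hence the information gain is at least $\Psi(\Lambda)-O(n^{d+1})$. $\square$

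*Proof of Theorem 4.1.* Posterior variances do not depend on the responses, so uncertainty sampling is non-adaptive. By monotonicity of the posterior variance and the standard information-gain bounds [21],
$$\max_z\sigma_T^2(z)\le\frac1T\sum_{t\le T}\sigma_{t-1}^2(z_t)\le\frac{C(\log T)^{D+1}}T.$$
The process $f-\mu_T$ is centered Gaussian, and its increments have variance at most those of $f$. For $\eta=T^{-1/2}(\log T)^{D+2}$, (G1) and (G2) give
$$\mathbb P(\|f-\mu_T\|_\infty>\eta)\le\exp(-c(\log T)^{D+3}).$$
If $\|f-\mu_T\|_\infty\le\eta$ and no point is $\eta$-flat, then (3.1) applies to every $x$. Lemma A.2 therefore yields $E_T^{\rm na}\ge(1-o(1))\Psi(\frac12\log T)$.

For the converse, take $\eta=T^{-1/2}$ and
$$g(x,w)=e^{-\|x\|^2/(2\ell^2)}\sum_{|\beta|\le n}c_\beta\phi_\beta(w).$$
Then $\|g\|_{\mathcal H}^2\le(n+1)^d$, $|g|\le2$ and $|g(0,\cdot)-1|\le\eta^3$. Apply Lemma A.1 with $N=1$, $x_1=0$ and
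$$B=B_\eta(\{0\}),\qquad g_0=(h-2\eta)g,\qquad g_1=(h+2\eta)g.$$
For large $T$ and $u\in B$, we have $F_{u+g_0}(0)=0$ and $F_{u+g_1}(0)=1$. Moreover, $K=O(1)$ and $R=O(n^d)$. Thus, for each fixed $\theta$,
$$(1-\theta)E_T\le(1+o(1))\Psi(\tfrac12\log T).$$
Let $\theta\to0$, and use $E_T^{\rm na}\le E_T$, (A.3) and Lemma A.3. $\square$

### A.3. Proof of Theorems 4.2 and 4.3

We first prove three lemmas. Write $\|g\|_*=\sup_x\|g(x,\cdot)\|_{L^2(\Omega)}$.

**Lemma A.4.** For every dyadic $b\le1$ and every $t\ge0$,
$$\mathbb P\big(\|\hat f_b-f\|_*>C(b^\nu+b^{\nu+d/2}\sqrt t)\big)\le e^{-t}.$$

*Proof.* Let $\Pi_b$ be the interpolation operator, and let $\mathcal L_v$ be the Lagrange basis function of node $v$. Then
$$G:=\hat f_b-f=(\Pi_bf-f)+\sum_v\bar\varepsilon_v\mathcal L_v,$$
where the averaged noises $\bar\varepsilon_v$ are independent and have variance at most $\sigma^2b^{2\nu}$.

On the unit cube, the Bramble–Hilbert lemma states that the $H^s$ distance from $g$ to the polynomials of degree at most $\lceil s\rceil$ is at most $C|g|_{H^s}$. This holds for fractional $s$ as well, with the Sobolev–Slobodeckij seminorm [6]. Moreover, $H^s$ embeds in $C^\gamma$, and $\Pi_1$ is bounded on $C^\gamma$ and reproduces these polynomials. Rescaling to a $b$-cube $Q$ with corner $z_Q$ gives
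$$\|(g-\Pi_bg)(z_Q+b\,\cdot)\|_{C^\gamma}\le Cb^\nu|g|_{H^s(Q)},\qquad \sum_Q|g|^2_{H^s(Q)}\le C\|g\|_{\mathcal H}^2. \tag{A.6}$$
The standard deviation of a continuous linear functional of $f$ is its supremum over the unit ball of $\mathcal H$. Hence (G2) applies on each rescaled cube with $A=\varsigma=Cb^\nu$, and $\mathbb E\sup_Q|G|^2\le Cb^{2\nu}$.

For a $b$-cube $I\subset\mathcal X$, define
$$\|G\|_I^2=b^d\sum_{Q\subset I\times\Omega}\sup_Q|G|^2.$$
Then $\|G\|_*\le\max_I\|G\|_I$ and $\mathbb E\|G\|_I\le Cb^\nu$.

Each element of the unit ball of the RKHS of $G$ has the form $\Pi_bg-g+\sum_ve_v\mathcal L_v$, with $\|g\|_{\mathcal H}\le1$ and $\sum_ve_v^2\le\sigma^2b^{2\nu}$. By (A.6), its seminorm $\|\cdot\|_I$ is at most $Cb^{\nu+d/2}$. Apply (G1) at level $t+m\log(1/b)$ and take a union bound over the $b^{-m}$ cubes $I$. The claim follows because $b^d\log(1/b)$ is bounded. $\square$

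Call a finite family of pairs $(x_i,j_i)\in\mathcal X\times\mathbb N$ *separated* if
$$\|x_i-x_{i'}\|_\infty\ge\max\{r_{j_i},r_{j_{i'}}\}\qquad(i\ne i').$$
Its *weight* is $M=\sum_i2^{j_id}$. Call the family *flat* if every $x_i$ is $3\eta_{j_i}$-flat.

**Lemma A.5.** The constant $a>0$ can be chosen so that every fixed separated family of weight $M$ is flat with probability at most $e^{-M}$.

*Proof.* For $r\le1$, take a smooth bump $\psi_r$ that equals one at $z$ and vanishes at sup-distance at least $r$ from $z$. By scaling, we may take $\|\psi_r\|_{\mathcal H}\le Cr^{-\nu}$. For points $z_l$ at distance at least $r$ from $z$, and any coefficients $t_l$,
$$1=\psi_r(z)-\sum_lt_l\psi_r(z_l)\le Cr^{-\nu}\operatorname{sd}\Big(f(z)-\sum_lt_lf(z_l)\Big).$$
Thus the conditional variance of $f(z)$ given the $f(z_l)$ is at least $cr^{2\nu}$.

On the slice $\{x_i\}\times\Omega$, place a grid with spacing $r_{j_i}$, offset $o_i\in[0,r_{j_i})^d$ and $2^{j_id}$ points. There are $M$ points in total. Call a point on slice $i$ a *hit* if $|f-h|\le3\eta_{j_i}$ there.

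Reveal the $M$ values one at a time. By separation, each point is a hit with conditional probability at most $Ca$. Choose $a$ so that $Ca\,e^{8/\zeta}\le1$. The number $Y$ of hits then satisfies $\mathbb Ee^{8Y/\zeta}\le2^M$ for all offsets.

The average of $Y$ over uniform offsets is $\bar Y=\sum_i2^{j_id}V(x_i,3\eta_{j_i})$. By Jensen's inequality, $\mathbb Ee^{8\bar Y/\zeta}\le2^M$. A flat family has $\bar Y\ge M\zeta/4$, so Markov's inequality bounds its probability by $2^Me^{-2M}\le e^{-M}$. $\square$

Let $N_j$ be the number of $r_j$-cubes of $\mathcal X$ that contain a $2\eta_j$-flat point, and put
$$W=\sum_{j\ge0}2^{jd}N_j,\qquad j_0=\min\{j:2^{jD}>\lambda\}.$$
The variable $W$ does not depend on $\lambda$, and $j_0\le J$.

**Lemma A.6.** For all sufficiently large $\lambda$, $\mathbb P(W>C_0\lambda)\le e^{-\lambda}$.

*Proof.* Since $N_j\le2^{jm}$, the levels $j<j_0$ contribute at most $\sum_{j<j_0}2^{jD}\le2\lambda$.

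Let $l\ge J$ be the smallest integer with $\lambda2^{-l\gamma}\le\eta_J$, and let $\mathcal X_l$ be the set of centers of the $2^{-l}$-cubes. It has at most $\lambda^C$ points. If $[f]_\gamma\le\lambda$, then each cube counted by $N_j$ with $j\le J$ contains a $3\eta_j$-flat point of $\mathcal X_l$.

Consider families of pairs in $\mathcal X_l\times\{j_0,\dots,J\}$. For $M>4\lambda$ we have $e^{-M}\le e^{-2\lambda}e^{-M/2}$. By Lemma A.5, the probability that some separated family of weight greater than $4\lambda$ is flat is therefore at most
$$e^{-2\lambda}\prod_{(x,j)}\big(1+e^{-2^{jd}/2}\big)\le e^{-2\lambda}\exp\big(\lambda^Ce^{-\lambda^{d/D}/2}\big)\le2e^{-2\lambda}.$$
Together with (A.1), this shows that, with probability at least $1-e^{-\lambda}$, no such family exists and $[f]_\gamma\le\lambda$. We work on this event.

For $j_0\le j\le J$, select one $3\eta_j$-flat point of $\mathcal X_l$ in each counted cube. Examine the selected points from level $J$ down to level $j_0$. Retain a point of level $j$ if its distance from all previously retained points is at least $r_j$. The retained family is separated and flat. If it has $n_i$ points of level $i$, then $\sum_i2^{id}n_i\le4\lambda$.

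Every selected point of level $j$ is at distance less than $r_j$ from a retained point of level at least $j$, possibly itself. An open sup-norm ball of radius $r_j$ meets at most $3^m$ of the $r_j$-cubes. Hence $N_j\le3^m\sum_{i\ge j}n_i$, and
$$\sum_{j=j_0}^J2^{jd}N_j\le3^m\sum_in_i\sum_{j\le i}2^{jd}\le8\cdot3^m\lambda .$$
Thus $\sum_{j\le J}2^{jd}N_j\le C_0\lambda<2^{Jd}$, which forces $N_J=0$. Since $\eta_j$ decreases, $N_j=0$ for all $j\ge J$. Therefore $W\le C_0\lambda$. $\square$

We now prove the two theorems.

*Proof of achievability.* For $j\le J$ we have $r_j^{-d}\le2^dC_0\lambda$. Hence
$$b_j\le Cc_1r_j,\qquad \sqrt\lambda\,b_j^{\nu+d/2}\le c_1^{\nu+d/2}r_j^\nu.$$
Choose $c_1$ so small that $b_j\le r_j$ and that the bound in Lemma A.4 with $t=2\lambda$ is at most $\eta_j\sqrt\zeta/2$.

Draw the noise for all rounds and nodes in advance, so that each $\hat f_{b_j}$ is defined everywhere. Let $\mathcal G$ be the event
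$$W\le C_0\lambda\qquad\text{and}\qquad\|\hat f_{b_j}-f\|_*\le\eta_j\sqrt\zeta/2\quad(0\le j\le J).$$
For large $\lambda$, we have $\mathbb P(\mathcal G^c)\le e^{-\lambda}+(J+1)e^{-2\lambda}\le2e^{-\lambda}$. We analyze the algorithm on $\mathcal G$, at first without its budget cap.

*Correctness.* By Chebyshev's inequality, the set where $|\hat f_{b_j}-f|>\eta_j$ has measure at most $\zeta/4$ on each slice.

- If $v_j(I)\le\zeta/2$, then $|S_{\hat f_{b_j}}(x)\triangle S_f(x)|\le3\zeta/4$ for all $x\in I$, and (3.1) applies.
- If $v_j(I)>\zeta/2$, then $I$ contains a $2\eta_j$-flat point.

Thus $|U_{j+1}|\le N_jr_j^m$. Since $W<2^{Jd}$ implies $N_J=0$, every point is classified with loss at most $\xi$.

*Maximum cost.* Round $j$ uses at most $C|U_j|\,\omega(r_j)$ evaluations, where
$$\omega(r)=(\lambda r^{-2\nu})^{(2\nu+D)/(2\nu+d)}.$$
By geometric growth, the rounds $j\le j_0$ cost at most $C\omega(r_{j_0})\le C\lambda r_{j_0}^D\omega(r_{j_0})$. The remaining rounds cost at most
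$$C\sum_{j=j_0+1}^J\big(2^{(j-1)d}N_{j-1}\big)r_j^D\omega(r_j)\le C\lambda\max_{j_0\le j\le J}r_j^D\omega(r_j).$$
The function $\lambda r^D\omega(r)$ is a monomial in $r$, so its maximum is at an endpoint. At $r_{j_0}\asymp\lambda^{-1/D}$ and $r_J\asymp\lambda^{-1/d}$, its orders are respectively
$$\lambda^{(2\nu+D)^2/(D(2\nu+d))}\qquad\text{and}\qquad\lambda^{(2\nu+d)/d}.$$
The total is thus at most $C_1\lambda^{1/\rho}$ for a suitable $C_1$, and with this choice the cap does not interfere on $\mathcal G$. Taking $\lambda=(T/C_1)^\rho$ gives $E_T\ge cT^\rho$.

*Expected cost.* On $\mathcal G$, round $j\ge1$ takes place only if $N_{j-1}\ge1$, which implies $W\ge2^{(j-1)d}$. Therefore
$$\mathbb E\tau\le2C_1\lambda^{1/\rho}e^{-\lambda}+C\omega(1)+C\sum_{j\ge1}\omega(r_j)\,\mathbb P(W\ge2^{(j-1)d})\le C\omega(1).$$
The last step uses the exponential tail of $W$ from Lemma A.6.

*Non-adaptive design.* Compute $\hat f_{b_J}$ everywhere and use it to classify all points. On $\mathcal G$ we have $N_J=0$, so every $r_J$-cube has $v_J(I)\le\zeta/2$ and there is no failure. The cost is at most $C\omega(r_J)\asymp\lambda^{(2\nu+D)/d}$. Hence $E_T^{\rm na}\ge cT^{d/(2\nu+D)}$. $\square$

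*Proof of the converse bounds.* A Matérn process $G$ with smoothness $\nu$ on $[0,1]^q$ satisfies $-\log\mathbb P(\|G\|_\infty\le\eta)\le C\eta^{-q/\nu}$ for $\eta\le1$ [22, Lemma 3]. Changing the length scale changes the spectral density by a bounded factor, so by Anderson's inequality it changes only $C$. A slice of $f$ is a Matérn process in dimension $d$. Hence
$$\mathbb P(f\in B_\eta(\{x\}))\ge e^{-C\eta^{-d/\nu}},\qquad \mathbb P(f\in B_\eta(\mathcal X))\ge e^{-C\eta^{-D/\nu}}. \tag{A.7}$$

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^m$ with $0\le\psi\le\psi(0)=1$. Let $x_1,\dots,x_{b^{-m}}$ be the centers of the $b$-cubes of $\mathcal X$, and put $\psi_i(x,w)=\psi((x-x_i)/b)$. These functions have disjoint supports. Extending them by a fixed smooth cutoff in $w$ and scaling in $x$ gives
$$\|\psi_i\|_{\mathcal H}^2\le Cb^{m-2s}=Cb^{-(2\nu+d)}.$$
Constant functions belong to $\mathcal H$. For $\eta\le1$, set
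$$g_0=h-\eta,\qquad g_i=g_0+3\eta\psi_i.$$
If $u\in B_\eta(\{x_i\})$, then $F_{u+g_0}(x_i)=0$ and $F_{u+g_i}(x_i)=1$. We apply Lemma A.1 with $\theta=\frac12$ in four ways.

*(a) One flat slice.* Take $b=1$ and $B=B_\eta(\{x_1\})$. Then
$$E_T\le C(\eta^{-d/\nu}+T\eta^2).$$
The choice $\eta=T^{-\nu/(2\nu+d)}$ gives $E_T\le CT^{d/(2\nu+d)}$.

*(b) A perturbation in a flat region.* Take $B=B_\eta(\mathcal X)$ and all $N=b^{-m}$ alternatives. Since $\sum_i\psi_i^2\le1$, every algorithm with $\tau\le T$ has $K\le C\eta^2b^mT$. Thus
$$E_T\le C\big(\eta^{-D/\nu}+\eta^2b^mT+\eta^2b^{-(2\nu+d)}\big).$$
Choose a dyadic $b\asymp T^{-1/(2\nu+D)}$ and $\eta=T^{-\nu(2\nu+d)/(2\nu+D)^2}$. All three terms then have order $T^{D(2\nu+d)/(2\nu+D)^2}$. Together with (a), this gives $E_T\le CT^\rho$.

*(c) Non-adaptive designs.* For a fixed design, some $i$ satisfies $\sum_t\psi_i^2(z_t)\le b^mT$. Use only this alternative, with $B=B_\eta(\{x_i\})$. Then
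$$E_T^{\rm na}\le C\big(\eta^{-d/\nu}+\eta^2b^mT+\eta^2b^{-(2\nu+d)}\big).$$
Taking $b\asymp T^{-1/(2\nu+D)}$ and $\eta=b^\nu$ gives $E_T^{\rm na}\le CT^{d/(2\nu+D)}$.

*(d) Expected cost.* Instead take $B=\{u:h-2\le u\le h\}$, $g_0=0$ and $g_i=3\psi_i$. By (A.7) and the Cameron–Martin theorem, $\mathbb P(f\in B)$ is a positive constant. Hence $K\le Cb^m\mathbb E\tau$. An algorithm with failure probability at most $2e^{-\lambda}$ therefore satisfies
$$\lambda\le C\big(1+b^m\mathbb E\tau+b^{-(2\nu+d)}\big).$$
For large $\lambda$, choose a dyadic $b\asymp\lambda^{-1/(2\nu+d)}$ with $C(1+b^{-(2\nu+d)})\le\lambda/2$. Then $\mathbb E\tau\ge c\lambda b^{-m}\asymp\lambda^{(2\nu+D)/(2\nu+d)}$. $\square$

### A.4. Proof of Theorems 4.4 and 4.5

*Proof of Theorem 4.4.* Write $P^*(S)=\int_Sp^*$. Moving mass from $S$ to its complement shows that
$$\underline P(S)=\begin{cases}(P^*(S)-\epsilon/2)_+&\text{if }|S|<1,\\ 1&\text{if }|S|=1.\end{cases}$$
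Thus $\underline P(S)>\alpha+\xi$ implies $P^*(S)\ge\min\{1,\alpha+\xi+\epsilon/2\}$, while $\underline P(S')<\alpha-\xi$ implies $P^*(S')<\alpha-\xi+\epsilon/2$. If $\epsilon<2(1-\alpha+\xi)$, there is a positive gap between these two levels. Since $p^*$ is bounded, Assumption 2.1 follows.

Now let $\epsilon\ge2(1-\alpha+\xi)$, and put $f_{\min}(x)=\min_wf(x,w)$. If $f_{\min}(x)>h$, then $F(x)=1$. If $f_{\min}(x)<h$, then $P^*(S_f(x))<1$, and so $F(x)<\alpha-\xi$.

For fixed $x$, the variable $f_{\min}(x)$ has no atoms. Indeed, $f(x,\cdot)$ is the sum of $f(x,0)\,k((x,\cdot),(x,0))$ and an independent remainder. Since $k>0$, the minimum is strictly increasing in $f(x,0)$ given this remainder.

Fix $x_0\ne x_1$. The event $A=\{f_{\min}(x_0)<h<f_{\min}(x_1)\}$ has positive probability, because $\mathcal H$ is dense in the continuous functions for both kernels.

Condition on the data and the internal randomness of the algorithm, so that $\hat H$ is fixed. Success on $A$ requires $x_1\in\hat H$ and $x_0\notin\hat H$. In that case $\hat H$ has a boundary point $x^*$ relative to $\mathcal X$. Success also requires $f_{\min}\ge h$ on $\hat H$ and $f_{\min}\le h$ elsewhere. By continuity, it therefore requires $f_{\min}(x^*)=h$.

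This event has posterior probability zero, since the posterior is absolutely continuous with respect to the prior. Hence every algorithm fails with probability at least $\mathbb P(A)$. $\square$

*Proof of Theorem 4.5.* Evaluate all inputs equally often, let $\hat f$ be the sample mean, and put $\eta=T^{-1/2}\log T$. With probability at least $1-Ce^{-c(\log T)^2}$, we have $\|\hat f-f\|_\infty\le\eta$. On this event, $S^+(x)=\{w:\hat f(x,w)>h-\eta\}$ contains $S_f(x)$.

Put $x$ in $\hat H$ exactly when $\underline P(S^+(x))>\alpha+\xi$. A failure then requires $\#(S^+(x)\setminus S_f(x))\ge\Delta$ for some $x$. Hence $\Delta$ coordinates of $f$ lie in $(h-2\eta,h]$. The Gaussian marginals have bounded densities, so this has probability $O(\eta^\Delta)$. Therefore $E_T^{\rm na}\ge(1-o(1))\frac\Delta2\log T$.

Conversely, take a pair $(S,S')$ attaining $\Delta$. By monotonicity of $\underline P$, we may replace $S'$ by $S\cap S'$. Fix $x_1$, put $\eta=T^{-1/2}$, and let $B$ be the set of $u$ satisfying
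$$u(x_1,\cdot)>h\ \text{ on }S',\qquad h-\eta<u(x_1,\cdot)\le h\ \text{ on }S\setminus S',\qquad u(x_1,\cdot)<h-1\ \text{ off }S.$$
Nonsingularity gives $\mathbb P(f\in B)\ge c\eta^\Delta$ and shows that constants belong to $\mathcal H$.

Apply Lemma A.1 with $g_0=0$ and $g_1=\eta$. For $u\in B$, the two excursion sets at $x_1$ are $S'$ and $S$, and both $K$ and $R$ are bounded. Thus $(1-\theta)E_T\le\frac\Delta2\log T+O(1/\theta)$. Letting $T\to\infty$ and then $\theta\to0$ completes the proof. $\square$
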